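# Convergence of the Iterates of a Regularized Proximal Newton Method without Line Search: The Critical Exponent is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal Newton method of vom Dahl and Kanzow minimizes $\psi(Ax-b)+\varphi(x)$. It regularizes the Hessian by a multiple of $A^\top A$ and by the $\delta$-th power of a stored residual. We determine for which $\delta\in(0,1]$ its iterates converge on subanalytic problems when no error bound is assumed. For $\delta\le 2/3$, the images $Ax^k$ of bounded iterates have finite length. So do the iterates themselves if $\psi$ is convex, $A$ is injective, or $\varphi$ is polyhedral. The proof rests on a weighted Łojasiewicz inequality for the partially linearized objective and needs no Lipschitz continuity of the Hessian. For every $\delta>2/3$, we construct semialgebraic problems on which the accumulation points fill a circle. One has a polynomial loss and convex constraints. Another is unconstrained, and there the stored residual makes the rotation possible. A third example shows that the structural condition cannot be omitted for any $\delta\le 2/3$.

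## 1 Introduction

This paper deals with problems of the form
$$\min_{x\in\mathbb R^n}F(x):=f(x)+\varphi(x),\qquad f(x):=\psi(Ax-b),\tag{1}$$
with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, under the following standing hypothesis.

**Assumption 1.**

(a) $\psi$ is of class $C^2$ on an open set containing $A(\operatorname{dom}\varphi)-b$.

(b) $\varphi$ is proper, lower semicontinuous, convex, and Lipschitz continuous on bounded subsets of its domain.

(c) $\inf F>-\infty$.

(d) Each point of $\operatorname{dom}\varphi$ is the center of a closed ball on which $f$ and $\varphi$ have subanalytic graphs.

By (b), the domain of $\varphi$ is closed, so this is a special case of the setting of vom Dahl and Kanzow [18]. Condition (d) holds for analytic or semialgebraic losses combined with semialgebraic regularizers or constraints.

The method of [18] replaces $\nabla^2f(x^k)$ by
$$G_k=\nabla^2f(x^k)+\Lambda_kA^\top A+\mu_kI,\qquad \mu_k=\nu_k\bar r_k^{\,\delta}.$$
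Here $\Lambda_k$ compensates for negative curvature of $\psi$, and $\nu_k$ is controlled by a ratio test. The number $\bar r_k$ is a residual norm that is overwritten only when a sufficiently smaller one occurs.

The final remarks of [18] propose a Kurdyka–Łojasiewicz (KL) analysis for $\delta=0$, where the matrices $G_k$ are uniformly positive definite. The superlinear rate proved there requires $\delta>0$, however. We therefore ask: *how fast may the regularization vanish before the iterates cease to converge?*

### 1.1 Related Work

Convergence proofs based on the Łojasiewicz inequality [1, 2, 5] need a decrease that is uniform in the step length, or an angle condition. Results for Newton-type methods secure this in several ways. Liu, Pan, Wu and Yang [11] treat KL functions for the exponent zero. The quasi-Newton method of vom Dahl, De Marchi and Kanzow [17] keeps $\mu_k$ above a positive constant. Phat and Tran [16] take a gradient step whenever the smallest Hessian eigenvalue is below a threshold, and Wu, Pan and Yang [19] assume an angle condition. Liu, Pan and Qian [10] regularize by a power of the step length, which leads to nonconvex subproblems.

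For composite problems regularized by a positive power of the residual, the results on convergence of the iterates that we know [9, 11, 13, 18] require a Hölderian error bound of order $q>1/2$. This includes the recent analysis of Lee and Wright [9]. Such a bound already fails for $F(x)=x^4$. In [18], the matrix $\nabla^2\psi$ must also be positive semidefinite at the limit.

Several of our tools have predecessors. We use the forward–backward envelope of Patrinos and Bemporad [14], which was applied to inexact methods in [7]. Pauwels [15] applies the KL inequality to the value function of a model instead of the objective. Our Lemma 1 combines the gradient inequality with an inequality of Bochnak–Łojasiewicz type [4], by the classical curve selection argument. Nonconvergent descent trajectories are known for smooth functions that are not subanalytic [1, 6], whereas our examples are semialgebraic.

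### 1.2 Our Contributions

Consider the structural condition
$$\psi\text{ is convex},\quad\text{or}\quad A\text{ is injective},\quad\text{or}\quad\varphi\text{ is polyhedral}.\tag{S}$$
Any smooth loss can be represented with $A=I$, in which case (S) holds. For the unmodified algorithm of [18], including its inexactness criterion, we prove the following.

- If $0<\delta\le2/3$ and $\{x^k\}$ is bounded, then $\{Ax^k\}$ has finite length. Under (S), so does $\{x^k\}$, and boundedness can be weakened to the existence of one suitable accumulation point (Theorem 8).
- For every $\delta\in(2/3,1]$, both conclusions fail for a polynomial $f$ on a compact convex semialgebraic set, with $A=I$ (Theorem 10). They also fail for a semialgebraic problem with $\varphi=0$ (Theorem 11).
- For every $\delta\in(0,2/3]$, bounded iterates may fail to converge without (S) (Theorem 12).

The experiments in [18] use $\delta=0.45$, and four of their five problem classes satisfy (S). The value $\delta=1$, which gives the quadratic rate in [18], lies beyond the threshold.

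The number $2/3$ has a simple informal explanation. A step of length $t$ along a curved valley of slope $g$ gains $gt$ and loses about $t^4$, so curvature limits the step to $g^{1/3}$. The regularization limits it to $g^{1-\delta}$. For $\delta>2/3$, curvature is the stronger restriction, and it can steer the iterates sideways.

### 1.3 Notation

We use the Euclidean norm, write $\|d\|_G^2=d^\top Gd$, and denote closed balls by $B_\varepsilon(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. A sequence $\{x^k\}$ has *finite length* if $\sum_k\|x^{k+1}-x^k\|<\infty$.

## 2 Preliminaries

For $x\in\operatorname{dom}\varphi$, define
$$\ell_x(y):=f(x)+\nabla f(x)^\top(y-x)+\varphi(y),\qquad r(x):=x-\operatorname{prox}_\varphi(x-\nabla f(x)).$$
The function $\ell_x$ is convex, and $r(x)\in\partial\ell_x(x-r(x))$. The zeros of $r$ are the stationary points of (1).

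For $L\ge1$, the forward–backward envelope is
$$E(x):=\min_y\Big\{\ell_x(y)+\frac L2\|y-x\|^2\Big\}.$$
Its minimizer $p(x)$ satisfies [3, Theorem 10.9]
$$\|x-p(x)\|\le\|r(x)\|\le L\|x-p(x)\|.\tag{2}$$
Hence Assumption 1(b) gives, on bounded subsets of $\operatorname{dom}\varphi$,
$$0\le F(x)-E(x)\lesssim\|r(x)\|.\tag{3}$$

We use the following facts about globally subanalytic sets, a class that contains all bounded subanalytic sets [8]:

- The class is closed under first-order definitions.
- Its members in $\mathbb R$ are finite unions of points and intervals.
- Every family of nonempty sets in the class has a selection in the class.
- A bounded curve $t\mapsto x(t)$ in the class is given, for small $t>0$, by a convergent Puiseux series with nonnegative exponents.

The next result is our main tool. For $y=x$ it is the usual Łojasiewicz inequality. For $y\neq x$, it contains no Taylor remainder.

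**Lemma 1.** *Let $\mathcal B$ be a closed ball and $\bar F\in\mathbb R$. There exist $\vartheta\in(0,1)$ and $C,t_0>0$ such that*
$$|\ell_x(y)-\bar F|\le2\|g\|\,\|y-x\|+C\,\|g+\nabla^2f(x)(y-x)\|^{1/\vartheta}$$
*whenever $x,y\in\mathcal B\cap\operatorname{dom}\varphi$, $g\in\partial\ell_x(y)$, $\|g\|\le1$ and $|\ell_x(y)-\bar F|\le t_0$.*

*Proof.* For $t>0$, let $\mathcal G_t$ be the set of triples $(x,y,g)$ with $x,y\in\mathcal B\cap\operatorname{dom}\varphi$, $g\in\partial\ell_x(y)$, $\|g\|\le 1$ and
$$|\ell_x(y)-\bar F|=t\ge2\|g\|\,\|y-x\|.$$
These sets are compact and form a globally subanalytic family. If they are empty for all small $t$, there is nothing to prove. Otherwise they are nonempty for all small $t$. In that case, select a subanalytic curve $(x(t),y(t),g(t))\in\mathcal G_t$ at which $\|g+\nabla^2f(x)(y-x)\|$ attains its minimum $\omega(t)$ over $\mathcal G_t$. It suffices to show $\omega(t)\gtrsim t^\vartheta$.

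Put $e=y-x$ and $v=g-\nabla f(x)\in\partial\varphi(y)$. The function $t'\mapsto\varphi(y(t'))-v(t)^\top y(t')$ is minimal at $t'=t$, so $(\varphi\circ y)'=v^\top y'$ for small $t$. Consequently,
$$1=\Big|\frac{d}{dt}\ell_{x(t)}(y(t))\Big|=\big|(g+\nabla^2f(x)e)^\top x'+g^\top e'\big|\le\omega(t)\|x'\|+\|g\|\,\|e'\|.$$
The Puiseux expansion of $x$ gives $\|x'\|\lesssim t^{-\vartheta}$ for some $\vartheta\in(0,1)$.

If $e$ vanishes identically or has leading exponent greater than one, then $\|g\|\|e'\|\to0$. Otherwise $t\|e'\|\le(1+o(1))\|e\|$, and the definition of $\mathcal G_t$ yields $\|g\|\|e'\|\le\frac12+o(1)$. In both cases $\omega(t)\gtrsim t^\vartheta$. ∎

## 3 The Algorithm and its Basic Properties

We recall the method of [18]. Let
$$\Lambda_k=a\max\{0,-\lambda_{\min}(\nabla^2\psi(Ax^k-b))\},$$
so that $G_k\succeq\mu_kI$. Write $r_k=\|r(x^k)\|$ and
$$\begin{aligned}
q_k(y)&=\ell_{x^k}(y)+\tfrac12(y-x^k)^\top\nabla^2f(x^k)(y-x^k),\\
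\hat q_k(y)&=\ell_{x^k}(y)+\tfrac12\|y-x^k\|_{G_k}^2,\\
R_k(y)&=y-\operatorname{prox}_\varphi\big(y-\nabla f(x^k)-G_k(y-x^k)\big).
\end{aligned}$$

**Algorithm 1.** The parameters satisfy $0<c_1<c_2<1$, $0<\sigma_1<1<\sigma_2$, $\alpha,\eta,\theta\in(0,1)$, $a\ge1$, $0<\nu_{\min}\le\nu_0\le\bar\nu$, $0<\delta\le1$, $\tau\ge\delta$, $0<p_{\min}<\frac12$ and $\kappa>1+\delta$. Take $x^0\in\operatorname{dom}\varphi$ and $\bar r_0=r_0$. For $k=0,1,\dots$:

1. With $\mu_k=\nu_k\bar r_k^{\,\delta}$, find $\hat x^k=x^k+d^k$ such that
$$\|R_k(\hat x^k)\|\le\theta\min\{r_k,r_k^{1+\tau}\},\qquad F(x^k)-\hat q_k(\hat x^k)\ge\tfrac{\alpha\mu_k}2\|d^k\|^2.$$
2. Put $\mathrm{ared}_k=F(x^k)-F(\hat x^k)$, $\mathrm{pred}_k=F(x^k)-q_k(\hat x^k)$ and $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$. Call $k$ *successful* if
$$\rho_k>c_1\quad\text{and}\quad\mathrm{pred}_k>p_{\min}(1-\theta)\|d^k\|\min\{r_k,r_k^\kappa\}.\tag{4}$$
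3. If $k$ is unsuccessful, set $x^{k+1}=x^k$ and $\nu_{k+1}=\sigma_2\nu_k$. Otherwise set $x^{k+1}=\hat x^k$, with $\nu_{k+1}=\min\{\nu_k,\bar\nu\}$ if $\rho_k\le c_2$ and $\nu_{k+1}=\min\{\max\{\sigma_1\nu_k,\nu_{\min}\},\bar\nu\}$ if $\rho_k>c_2$.
4. Set $\bar r_{k+1}=r_{k+1}$ if $r_{k+1}\le\eta\bar r_k$, and $\bar r_{k+1}=\bar r_k$ otherwise.

Let $\mathcal K$ consist of $0$ and all indices $k$ at which $\bar r_k$ has just been overwritten. We assume $r_k>0$ for all $k$, since the method stops otherwise. The following facts are contained in [18, Sections 3 and 4].

**Lemma 2.**

(a) *The exact minimizer of $\hat q_k$ satisfies the conditions in step 1.*

(b) *We have $\nu_k\ge\nu_{\min}$, and $\nu_k\le\bar\nu$ if $k=0$ or $k-1$ is successful. The sequence $\{\bar r_k\}$ is nonincreasing, and $\eta\bar r_k<r_k$.*

(c) $\mathrm{pred}_k\ge F(x^k)-\hat q_k(\hat x^k)$ *and* $\mathrm{pred}_k\ge\frac12\big(\Lambda_k\|Ad^k\|^2+\mu_k\|d^k\|^2\big)$.

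(d) $\dfrac{\mu_k\|d^k\|}{(1+\theta)(1+\|G_k\|)}\le r_k\le\dfrac{1+\|G_k\|}{1-\theta}\|d^k\|$.

(e) *There are infinitely many successful iterations. The set $\mathcal K$ is infinite, and $r_k\to0$ along $\mathcal K$.*

We also need an upper bound on the regularization.

**Lemma 3.** *For every closed ball $\mathcal B$, the numbers $\mu_k$, $\Lambda_k$ and $\|G_k\|$ are bounded on $\{k: x^k\in\mathcal B\}$.*

*Proof.* Only $\mu_k$ requires an argument. Let $x^k\in\mathcal B$ and $\mu_k\ge1$. Since $\|G_k\|\le C+\mu_k$, Lemma 2(d) bounds $d^k$. Taylor's formula and Lemma 2(c),(d) then give
$$\mathrm{pred}_k-\mathrm{ared}_k\lesssim\|d^k\|^2\lesssim\frac{\mathrm{pred}_k}{\mu_k},\qquad \mathrm{pred}_k\ge\frac{\mu_k}{2(1+\|G_k\|)}(1-\theta)\|d^k\|r_k.$$
As $p_{\min}<\frac12$, there is a constant $\bar\mu$ such that (4) holds whenever $x^k\in\mathcal B$ and $\mu_k\ge\bar\mu$.

Now let $x^k\in\mathcal B$. If $k-1$ is unsuccessful, then $x^{k-1}=x^k$, and hence $\mu_k\le\sigma_2\bar\mu$. In all other cases $\mu_k\le\bar\nu\,\bar r_0^{\,\delta}$. ∎

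## 4 Convergence of the Iterates

Throughout this section, $0<\delta\le2/3$. After adding a constant to $\varphi$, we may assume that $F_k:=F(x^k)$ decreases to $0$. Then $F_k>0$ by Lemma 2(e).

Fix a closed ball $\mathcal B$. Let $\vartheta$ be the exponent from Lemma 1 for $\bar F=0$ and the concentric ball whose radius is larger by one. In the definition of $E$, choose $L\ge1$ such that $L\ge2\|G_k\|$ whenever $x^k\in\mathcal B$.

Given $k_0\in\mathcal K$, call $k\ge k_0$ *admissible* if it is successful and $x^{k_0},\dots,x^k\in\mathcal B$. Lemmas 4–7 hold for all sufficiently large $k_0$ and all admissible $k$, with constants independent of $k_0$ and $k$.

We first compare the stored residual with the current function value.

**Lemma 4.** *We have $\mu_k\gtrsim F_k^\delta$ and $\|d^k\|^2\lesssim\mathrm{ared}_k/F_k^\delta\le\mathrm{ared}_k^{1-\delta}$.*

*Proof.* Since $k_0\in\mathcal K$, we have $\bar r_k=r_j$ for some $j\in[k_0,k]$. We claim that $r_j\gtrsim F_j$. For this we may assume $r_j<F_j$, so that $r_j$ is small. The point $y=x^j-r(x^j)$ satisfies $|\ell_{x^j}(y)-F_j|\lesssim r_j$. Lemma 1 with $g=r(x^j)$ gives $|\ell_{x^j}(y)|\lesssim r_j$, which proves the claim.

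Thus $\mu_k\ge\nu_{\min}r_j^\delta\gtrsim F_k^\delta$. The remaining inequalities follow from Lemma 2(c), $\rho_k>c_1$ and $\mathrm{ared}_k\le F_k$. ∎

In the next three proofs we omit the index $k$ and put
$$R=R_k(\hat x^k),\qquad z=\hat x^k-R,\qquad p=p(x^k).$$
The definition of $R_k$, step 1 and Lemma 2(d) give
$$R-Gd\in\partial\ell_x(z),\qquad\|R\|\le\min\{r,r^{1+\delta}\},\qquad r\lesssim\|d\|.\tag{5}$$
In particular, $\hat x$, $z$ and $p$ are close to $x$, by Lemma 4 and (2). Moreover, $(I-G)R\in\partial\hat q(z)$, so that
$$\hat q(y)\ge\hat q(z)-C\|R\|\,\|y-z\|+\tfrac12\|y-z\|_G^2\qquad\text{for all }y.\tag{6}$$

An inexact step may realize only a small part of the available model decrease. The following merit function accounts for this.

**Lemma 5.** *There is $\Gamma>0$ such that $\Phi_k:=E(x^k)+\Gamma F_k$ and $\Delta_k:=\Phi_k-\Phi_{k+1}$ satisfy*
$$\mathrm{ared}_k+r_k^2+\|d^k\|_{G_k}^2+r_k^{1+\delta}\|d^k\|+|E(x^k)-\hat q_k(z)|\lesssim\Delta_k.$$

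*Proof.* Write $Q=E(x)-\hat q(z)$ and $\mathcal E=r^{1+\delta}\|d\|$. The choice of $L$ gives
$$E(x)\ge\hat q(p)+\tfrac L4\|p-x\|^2.\tag{7}$$
Apply (6) with $y=p$. Using (2), (5) and $d=(z-p)+(p-x)+R$, we obtain
$$Q\ge\tfrac L4\|p-x\|^2+\tfrac12\|p-z\|_G^2-C\mathcal E\ge c\,(r^2+\|d\|_G^2)-C\mathcal E.\tag{8}$$

Next, the definitions of $\mathrm{pred}$ and $\mathrm{ared}$ yield the identity
$$\ell_{\hat x}(z)=\ell_x(z)+\tfrac12d^\top\nabla^2f(x)d+\mathrm{pred}-\mathrm{ared}-(\nabla f(\hat x)-\nabla f(x))^\top R.$$
Here $d^\top\nabla^2f(x)d\le\|d\|_G^2\le\|z-x\|_G^2+C\mathcal E$. Therefore
$$E(\hat x)\le\ell_{\hat x}(z)+\tfrac L2\|R\|^2\le\hat q(z)+\mathrm{pred}+C\mathcal E.\tag{9}$$
By (8), we have $|Q|\le Q+C\mathcal E$. Combining this with (8) and (9) gives
$$|Q|+c\,(r^2+\|d\|_G^2)+\mathcal E\le2\big(E(x)-E(\hat x)\big)+2\,\mathrm{pred}+C\mathcal E.$$

For every $\varepsilon>0$, Young's inequality and Lemma 4 show that
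$$\mathcal E\le\varepsilon r^2+C_\varepsilon\|d\|^{2/(1-\delta)}\le\varepsilon r^2+C'_\varepsilon\,\mathrm{ared}.$$
For small $\varepsilon$, the term with $r^2$ can be absorbed on the left. Since $\mathrm{pred}<\mathrm{ared}/c_1$, the assertion holds for large $\Gamma$. ∎

The values $\Phi_k$ may be negative. We therefore work with
$$\Theta_k:=F_k+|\Phi_k|+|\Phi_{k+1}|,\qquad\lambda_k:=\Lambda_k+\mu_k.$$
The residual is Lipschitz continuous on bounded subsets of $\operatorname{dom}\varphi$, so $r_k+r_{k+1}\lesssim\|d^k\|$. By (3) and Lemma 4,
$$0<\Delta_k\le\Theta_k\lesssim F_{k_0}^{(1-\delta)/2}.\tag{10}$$
In particular, we may assume $\Theta_k\le1$.

The next result is where the bound $2/3$ enters. We apply Lemma 1 to a more strongly regularized subproblem, which the algorithm never solves.

**Lemma 6.** *There is $\gamma\in(1,2-\delta)$ such that*
$$\Theta_k\lesssim(\lambda_k\Delta_k)^{1/(2\vartheta)}+\Delta_k^{1/\gamma}\qquad\text{and}\qquad\Theta_k\lesssim F_k+\Delta_k^{1/\gamma}.$$

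*Proof.* Choose $\varsigma\in\big(0,\frac{\delta}{2-\delta}\big)$ so close to the right endpoint that $\frac{2\vartheta}{1+\varsigma}<2-\delta$. Since $\delta\le2/3$, we have $\varsigma<\min\{\delta,\frac12\}$ and
$$\frac2{2-\varsigma}<\frac{2(2-\delta)}{4-3\delta}\le2-\delta.$$
Hence
$$\gamma:=\max\Big\{\frac2{2-\varsigma},\ \frac{2\vartheta}{1+\varsigma},\ \frac2{1+\delta}\Big\}\in(1,2-\delta).$$

By Lemma 2(c), Assumption 1(b) and Lemma 5,
$$0\le F(x)-E(x)\le\mathrm{pred}+|\hat q(\hat x)-\hat q(z)|+|\hat q(z)-E(x)|\lesssim\Delta+\|R\|\lesssim\Delta^{(1+\delta)/2}.$$
It follows that $\Theta\lesssim\min\{F(x),|E(x)|\}+\Delta^{1/\gamma}$. This proves the second assertion, and it remains to estimate $|E(x)|$.

Put $t=\lambda+\Delta^\varsigma$, and let $y=x+e$ minimize $\hat q+\frac t2\|\cdot-x\|^2$. Comparison with $p$, using (7), (2) and Lemma 5, gives
$$\hat q(y)+\tfrac t2\|e\|^2\le E(x)+C\Delta.$$
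For a lower bound, note that $\|R\|\|z-x\|\lesssim\Delta$ and $\|R\|^2/t\lesssim\Delta^{1+\delta-\varsigma}\le\Delta$. Thus (6), Young's inequality and Lemma 5 give
$$\hat q(y)\ge E(x)-C\Delta-\tfrac t4\|e\|^2+\tfrac12\|y-z\|_G^2.$$
Together with $\|z-x\|_G^2\lesssim\Delta$, these two inequalities imply
$$t\|e\|^2+\|e\|_G^2\lesssim\Delta,\qquad|\ell_x(y)-E(x)|\lesssim\Delta.$$

Optimality of $y$ means that $g:=-(G+tI)e\in\partial\ell_x(y)$. Since $G+tI$ is bounded and positive definite, $\|g\|\lesssim\sqrt\Delta$. Furthermore, $\|e\|\lesssim\sqrt{\Delta/t}\le\Delta^{1/4}$. As $t\ge\lambda$,
$$\|g+\nabla^2f(x)e\|=\|(\Lambda A^\top A+(\mu+t)I)e\|\lesssim t\|e\|\lesssim\sqrt{t\Delta}.$$
By (10), Lemma 1 applies for large $k_0$. It yields
$$|E(x)|\lesssim\frac\Delta{\sqrt t}+(t\Delta)^{1/(2\vartheta)}\lesssim\Delta^{1-\varsigma/2}+\Delta^{(1+\varsigma)/(2\vartheta)}+(\lambda\Delta)^{1/(2\vartheta)}.$$
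The first assertion now follows from the definition of $\gamma$. ∎

We can now bound each step by summable quantities.

**Lemma 7.** *There is $\beta\in(0,1)$ such that*
$$\|Ad^k\|\lesssim\frac{\mathrm{ared}_k}{F_k^\beta}+\frac{\Delta_k}{\Theta_k^\beta}.$$
*Under (S), the same estimate holds for $\|d^k\|$.*

*Proof.* The right-hand side increases with $\beta$, so we may use a different exponent in each case. Fix a small constant $c_0>0$.

*Case 1: $\Delta\ge c_0\Theta^\gamma$.* Put $\beta=(\gamma+\delta)/2<1$. Since $F_k\le\Theta$ and $\delta<\gamma$, Lemma 4 gives
$$\|d\|^2\lesssim\frac{\mathrm{ared}}{F_k^\delta}\cdot\frac\Delta{\Theta^\gamma}\le\frac{\mathrm{ared}}{F_k^\beta}\cdot\frac\Delta{\Theta^\beta}.$$
Both assertions follow from the arithmetic–geometric mean inequality.

*Case 2: $\Delta<c_0\Theta^\gamma$.* If $c_0$ is small enough, Lemma 6 gives $\lambda\Delta\gtrsim\Theta^{2\vartheta}$ and $F_k\gtrsim\Theta$. By Lemmas 2(c), 3 and 5,
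$$\|Ad\|+r\lesssim\sqrt{\Delta/\lambda}\lesssim\Delta/\Theta^\vartheta.\tag{11}$$
This proves the first assertion, and also the second if $A$ is injective. If $\psi$ is convex, then $\lambda=\mu$, and Lemma 2(c) gives $\|d\|\lesssim\sqrt{\Delta/\lambda}$ directly.

Finally, let $\varphi$ be polyhedral, and put $W(u)=\operatorname{argmin}\{\varphi(y):Ay=u\}$. The ranges of $\nabla f$ and $\nabla^2f(x)$ lie in that of $A^\top$. Hence
$$R-\mu d\in\partial\varphi(z)+\operatorname{range}A^\top,\qquad r(x)\in\partial\varphi(x-r(x))+\operatorname{range}A^\top.$$
There are only finitely many sets $\partial\varphi(y)+\operatorname{range}A^\top$, and they are closed. The two vectors on the left are uniformly small for large $k_0$, so both sets contain $0$. Thus $z\in W(Az)$ and $x-r(x)\in W(A(x-r(x)))$.

The solution set of a linear program is Hausdorff–Lipschitz in the right-hand side, wherever it is nonempty [12]. Consequently, some $y\in W(Az)$ satisfies $\|y-(x-r(x))\|\lesssim\|Ad\|+r$. We may therefore write $z-y=d-\xi$ with $\|\xi\|\lesssim\|Ad\|+r$.

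Since $\varphi(y)=\varphi(z)$ and $Ay=Az$, the subgradient inequality at $z$ gives
$$(d-R/\mu)^\top(d-\xi)\le0.$$
So $d$ lies in the ball with diameter $[R/\mu,\xi]$, and $\|d\|\le\|\xi\|+\|R\|/\mu$. The first term is bounded by (11). For the second, Lemma 4, Lemma 5 and (11) give
$$\frac{\|R\|}\mu\lesssim r^{1-\delta}\Big(\frac{r^2}\Theta\Big)^\delta\lesssim\frac\Delta{\Theta^{\vartheta(1-\delta)+\delta}}.$$
The last exponent is smaller than one. ∎

This leads to the main convergence result.

**Theorem 8.** *Let Assumption 1 hold, and let $0<\delta\le2/3$.*

(a) *If $\{x^k\}$ is bounded, then $\{Ax^k\}$ has finite length.*

(b) *Suppose that (S) holds and that $\{x^k\}_{\mathcal K}$ has an accumulation point $x^*$, as is the case for bounded iterates. Then $\{x^k\}$ has finite length and converges to $x^*$, which is stationary.*

*Proof.* For admissible $k$,
$$\frac{\mathrm{ared}_k}{F_k^\beta}\le\int_{F_{k+1}}^{F_k}t^{-\beta}\,dt,\qquad\frac{\Delta_k}{\Theta_k^\beta}\le\int_{\Phi_{k+1}}^{\Phi_k}|t|^{-\beta}\,dt.$$
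Unsuccessful iterations change neither $F_k$ nor $\Phi_k$. Hence the intervals in each of these two families do not overlap, and (10) gives
$$\sum_{k\text{ admissible}}\Big(\frac{\mathrm{ared}_k}{F_k^\beta}+\frac{\Delta_k}{\Theta_k^\beta}\Big)\lesssim F_{k_0}^{(1-\beta)(1-\delta)/2}.\tag{12}$$
Part (a) follows from Lemma 7 if $\mathcal B$ is chosen to contain all iterates.

For (b), take $\mathcal B=B_1(x^*)$. By (12) and Lemma 7, there is $k_0\in\mathcal K$ such that $\|x^{k_0}-x^*\|<\frac12$ and the admissible steps have total length less than $\frac12$. All successful steps from $k_0$ up to a first exit from $\mathcal B$ would be admissible, so no exit occurs. Thus $\{x^k\}$ has finite length, and its limit is $x^*$. Stationarity follows from Lemma 2(e). ∎

## 5 Counterexamples

All problems in this section satisfy Assumption 1 with $b=0$. All subproblems are solved exactly.

### 5.1 A Curved Valley

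Fix $\delta\in(2/3,1]$ and an even integer $N>2$ with
$$(3N+2)\delta>2N+5.$$
Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero, and let $J$ be the rotation by $\pi/2$. For $\|w\|\le\bar w:=1/100$, put
$$h_j=1+\omega_j^\top w,\qquad g_j=h_j+\omega_j^\top Jw.$$
These numbers lie in $[0.98,1.02]$. For $x=(s,w,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^3$, define
$$f(x)=\frac{s^{3N+4}}{3N+4}+\frac12\sum_{j=1}^3K_j(w)\Big(\frac{s^2}{h_j}-y_j\Big)^2,\tag{13}$$
with smooth positive weights $K_j$ to be chosen below. Each point $(0,w,0)$ is a minimizer.

For small $s>0$, set
$$\varepsilon=s^N,\qquad\zeta=s^2\varepsilon^2,\qquad e_j=\frac{s^2/h_j-y_j}{\zeta}.$$
We parametrize a trial point $x^+$ affinely by $(u,v,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^3$:
$$s^+=s(1-\varepsilon u),\qquad w^+=w+\varepsilon v,\qquad y_j^+=y_j-s^2\varepsilon\,(l_j+\varepsilon z_j),$$
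where $l_j=2u/h_j+\omega_j^\top v/h_j^2$. Put $\xi_j=h_ju+\omega_j^\top v$. The map $(u,v)\mapsto\xi$ is a linear bijection, and $\sum_j\xi_j=3u$.

With $h_j^+=h_j(w^+)$, direct calculation gives
$$\frac{(s^+)^2}{h_j^+}-y_j^+=\zeta\Big(e_j+z_j+\frac{\xi_j^2}{h_j^2h_j^+}\Big),\tag{14}$$
$$\frac{f(x^+)}{\zeta^2}=\frac{(1-\varepsilon u)^{3N+4}}{(3N+4)\varepsilon}+\frac12\sum_jK_j(w+\varepsilon v)\Big(e_j+z_j+\frac{\xi_j^2}{h_j^2h_j^+}\Big)^2,\tag{15}$$
and $\|x^+-x\|^2=\zeta P$, where
$$P=u^2+s^{-2}\|v\|^2+s^2\sum_j(l_j+\varepsilon z_j)^2.$$

We will have $A^\top A=I$. Expanding (15) to second order shows that the smooth part of $\zeta^{-2}\hat q_k$ is, up to a constant,
$$-u+\sum_jK_j\Big(e_jz_j+\frac12z_j^2+\frac{e_j\xi_j^2}{h_j^3}\Big)+\frac{\Lambda_k+\mu_k}{2\zeta}P+O(\varepsilon).\tag{16}$$
For bounded $e$, the term $O(\varepsilon)$ is a quadratic polynomial in $(u,v,z)$ with coefficients $O(\varepsilon)$. All estimates are uniform in $w$ as $s\downarrow0$.

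Two observations will be used repeatedly. First, by the choice of $N$,
$$\nu_k\le\bar\nu\ \text{ and }\ \bar r_k=O(s^{3N+2})\quad\Longrightarrow\quad\mu_k\le s^3\zeta.\tag{17}$$
In this case $\mu_k$ contributes only $O(s)$ to the coefficients of (16). Second, the second test in (4) holds whenever $\mathrm{pred}_k\asymp\zeta^2$, $\|d^k\|=O(\varepsilon)$ and $r_k=O(\zeta)$. Indeed, $\kappa>5/3$ and $\varepsilon\zeta^{5/3}=o(\zeta^2)$.

The resulting motion has the following form.

**Lemma 9.** *Let $\|w^0\|=\bar w/2$. Suppose that, as long as $\|w^i\|\le3\bar w/4$,*
$$s_{i+1}=s_i(1-s_i^Nu_i),\qquad w^{i+1}=w^i+s_i^N\big(T_iJw^i+O(s_i)\big),$$
*with $u_i,T_i\in[\frac14,4]$ and a fixed constant in the remainder. If $s_0>0$ is small enough, then the bound on $w^i$ persists, $s_i\to0$, and the accumulation points of $\{w^i\}$ form a circle of positive radius.*

*Proof.* Put $\phi_i=\sum_{l<i}s_l^NT_l$ and $\tilde w^i=\exp(-\phi_iJ)w^i$. Then
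$$\|\tilde w^{i+1}-\tilde w^i\|\lesssim s_i^{N+1}\le4(s_i-s_{i+1}).$$
So $\{\tilde w^i\}$ has length $O(s_0)$. The bound on $w^i$ therefore persists, and $\tilde w^i$ has a nonzero limit.

The recursion for $s_i$ forces $s_i\to0$, which requires $\sum_is_i^N=\infty$. Thus $\phi_i\to\infty$ with increments tending to zero, and $\{\phi_i\}$ accumulates at every angle modulo $2\pi$. ∎

### 5.2 A Polynomial Loss with Convex Constraints

**Theorem 10.** *Let $\delta\in(2/3,1]$, and let the other parameters be arbitrary. There exist a polynomial $f$ on $\mathbb R^6$, a compact convex semialgebraic set $D$ and a point $x^0\in D$ with the following property. If $A=I$ and $\varphi$ is the indicator function of $D$, then every iteration is successful, and the accumulation points of $\{x^k\}$ form a circle of global minimizers.*

*Proof.* In (13), take $K_j=\frac16h_j^6\prod_{i\ne j}g_i^3$. Then $f$ is a polynomial. The set
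$$D=\{(s,w,y):\ |s|\le1,\ \|w\|\le\bar w,\ s^2/h_j\le y_j\le3\ \text{ for }j=1,2,3\}$$
is convex because each $s^2/h_j$ is convex. Start with small $s_0>0$, $\|w^0\|=\bar w/2$ and $e=0$.

Suppose that the current iterate has $e=0$ and $\|w\|\le3\bar w/4$, and that all previous iterations were successful. Then $\nabla^2f(x)\succeq0$, so $\Lambda_k=0$. Also $r_k\le\|\nabla f(x)\|=s^{3N+3}$, so (17) applies by Lemma 2(b).

By (14), the curved constraints read $z_j\le-\xi_j^2/(h_j^2h_j^+)$. If we impose them as equations, (16) becomes
$$\sum_j\Big(-\frac{\xi_j}3+\frac{K_j\xi_j^4}{2h_j^6}\Big),$$
up to an error that is $O(s)$ in the $C^2$ norm on bounded sets. This function has the nondegenerate minimizer $\xi_j=Tg_j$, where $T=1/(g_1g_2g_3)$. By the implicit function theorem, the perturbed function has a critical point with
$$u=T+O(s),\qquad v=TJw+O(s).$$

The three Lagrange multipliers at this point equal $K_j\xi_j^2/h_j^3+O(s)>0$, and the other constraints are inactive. Hence the point solves the strongly convex subproblem. In particular, the trial point again has $e=0$.

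Finally, (15) and (16) give
$$\mathrm{ared}_k=\zeta^2\big(T+O(s)\big),\qquad\mathrm{pred}_k=\zeta^2\big(\tfrac34T+O(s)\big).$$
So the iteration is successful. Induction and Lemma 9 show that $s_k\to0$ and $y^k\to0$, while $w^k$ accumulates on a circle. ∎

### 5.3 The Effect of the Stored Residual

In Theorem 10, the constraints keep the iterates on the floor of the valley, where the residual is small. Without constraints, occasional visits to the floor suffice, because $\bar r_k$ retains the small value.

**Theorem 11.** *Let $\delta\in(2/3,1]$ and $c_1\le1/3$. There is a problem (1) with $\varphi=0$, injective $A$ and semialgebraic $\psi\in C^2(\mathbb R^7)$ for which a run of Algorithm 1 is bounded, has only successful iterations, and accumulates on a circle of global minimizers.*

*Proof.* Take $K_j=h_j^4/(3g_j)$. Extend (13) to $\mathbb R^6$ by composing $h_j$ and $K_j$ with a semialgebraic $C^2$ map $\mathbb R^2\to B_{2\bar w}(0)$ that is the identity on $B_{\bar w}(0)$. Then $f\ge0$.

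Choose piecewise polynomial $C^2$ functions $\chi_0,\chi_1:\mathbb R\to[0,1]$ with disjoint supports in $[-\frac12,\frac12]$, such that $\chi_0=1$ near $0$ and $\chi_1=1$ on $[0.2,0.3]$. For $s>0$, define
$$\chi(x)=\zeta\chi_0(e_1)+\frac\zeta\varepsilon\chi_1(e_1),\qquad\psi(x,t)=f(x)-\frac{\chi(x)}{2a}\cdot\frac{t^2s^{2M}}{t^2+s^{2M}}.$$
For $s\le0$, put $\psi(x,t)=f(x)$.

As $s\downarrow0$, we have $\chi\to0$, and the first two derivatives of $\chi$ are locally bounded by a fixed negative power of $s$. The last fraction is $O(s^{2M})$, its first derivatives are $O(s^M)$, and its second derivatives are bounded. Hence $\psi$ is $C^2$ for a large integer $M$.

Let $Ax=(x,0)$. Then $\psi(Ax)=f(x)$ and $\nabla^2\psi(Ax)=\operatorname{diag}(\nabla^2f(x),-\chi(x)/a)$. Therefore
$$\Lambda_k=\chi(x^k)\quad\text{whenever}\quad\nabla^2f(x^k)+a^{-1}\chi(x^k)I\succeq0.\tag{18}$$

Start with small $s_0>0$, $\|w^0\|=\bar w/2$ and $e=0$. We show that the iterates cycle through three states. In each of them, the condition in (18) holds, because the quadratic part of (16) is positive definite when $\Lambda_k+\mu_k$ is replaced by $\chi/a$. Also,
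$$r_k=\|\nabla f(x^k)\|=O\big(\zeta\|e\|+s^{3N+3}\big)=O(\zeta).$$

*State I: $e=O(\varepsilon)$.* Here $r_k=O(s^{3N+2})$. By Lemma 2(b), the estimate (17) is available in this iteration and in the next two. We have $\Lambda_k=\zeta$, and (16) is uniformly strongly convex with gradient $O(s)$ at $(1,0,0)$. Thus
$$(u,v,z)=(1,0,0)+O(s),$$
and (14) gives $e_j^+=1/h_j+O(s)$. Moreover,
$$\zeta^{-2}\mathrm{pred}_k=1+O(s),\qquad\zeta^{-2}\mathrm{ared}_k=1-S+O(s),$$
where $S:=\frac12\sum_jK_j/h_j^2\in[0.45,0.55]$. The iteration is successful.

*State II: $e_j=1/h_j+O(s)$.* Now $\Lambda_k=0$. Minimizing (16) gives $z=-e+O(s)$ and $\xi_j=h_j^4/(6K_j)+O(s)=g_j/2+O(s)$. In other words,
$$u=\tfrac12+O(s),\qquad v=\tfrac12Jw+O(s).$$
By (14), $e_j^+=g_j^2/(4h_j^3)+O(s)\in[0.2,0.3]$. Furthermore,
$$\zeta^{-2}\mathrm{pred}_k=S+\tfrac14+O(s),\qquad\zeta^{-2}\mathrm{ared}_k=S+\tfrac12-\tfrac12\sum_jK_j(e_j^+)^2+O(s).$$
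Hence $\rho_k>1$, and the iteration is successful.

*State III: $e\in[0.2,0.3]^3$.* Now $\Lambda_k=\zeta/\varepsilon$. In the variables $((u,v),z)$, the Hessian of (16) is bounded below by $c\operatorname{diag}(\varepsilon^{-1}I,I)$. At $(0,0,-e)$, the two blocks of its gradient are $O(1)$ and $O(\varepsilon)$. Therefore the minimizer satisfies
$$\varepsilon^{-1}\|(u,v)\|^2+\|z+e\|^2\lesssim\varepsilon.$$
So $(u,v)=O(\varepsilon)$, and the optimality equation for $z$ then gives $z+e=O(\varepsilon)$. By (14), $e^+=O(\varepsilon)$. Both reductions equal $\zeta^2\big(\frac12\sum_jK_je_j^2+O(\varepsilon)\big)$, so the iteration is successful and leads back to State I.

The constant in the last bound $e^+=O(\varepsilon)$ is uniform over $e\in[0.2,0.3]^3$. Thus the constants do not grow from one cycle to the next. Every third iterate satisfies the hypotheses of Lemma 9, with $u_i=\frac32+O(s_i)$ and $T_i=\frac12$. Since the steps and $y^k$ tend to zero, the assertion follows. ∎

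The rotation takes place in State II, where $r_k\asymp\zeta$ is much larger than $\bar r_k$. If that step used $\mu_k\asymp r_k^\delta\gtrsim\zeta$, the term $s^{-2}\|v\|^2$ in (16) would force $v=O(s)$. The construction therefore depends on the stored residual.

### 5.4 The Effect of the Matrix $A^\top A$

Our last example shows that $Ax^k$ cannot be replaced by $x^k$ in Theorem 8(a). It makes the method alternate between the metrics $I$ and $A^\top A$.

**Theorem 12.** *Let $\delta\in(0,2/3]$, and let the other parameters be arbitrary. There is a problem (1) on $\mathbb R^3$, with polynomial $\psi$ and semialgebraic $\varphi$, for which a run of Algorithm 1 is bounded and does not converge.*

*Proof.* Write $x=(u,w)\in\mathbb R^2\times\mathbb R$ and $u=s(\cos\phi,\sin\phi)$. Fix an integer $N$ with $(N-1)\delta>4$. Choose $\varepsilon>0$ small, and then $\varepsilon'>0$ sufficiently small. Let
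$$M=\operatorname{diag}(1+\varepsilon,1-\varepsilon),\qquad Ax=(M^{1/2}u,0),\qquad\psi(y)=-\tfrac12y_1y_2y_3^2.$$
Then $f=0$ and $\Lambda_k=a\sqrt{1-\varepsilon^2}\max\{u_1u_2,0\}$.

With $h(\phi)=\frac14\cos2\phi+\frac1{16}\sin4\phi$, define
$$\varphi(x)=s^N\big[(1+\varepsilon h(\phi))^N+\varepsilon'(w-\cos\phi)^2\big]\quad\text{for }|w|\le1,$$
and $\varphi(x)=\infty$ otherwise. This function is semialgebraic.

It is also convex. Indeed, $1+\varepsilon(h+h'')>0$, so the first summand has a positive definite Hessian in $u$ at $s=1$. The second summand adds $2\varepsilon'$ to the $(w,w)$ entry of the Hessian and $O(\varepsilon')$ to the other entries. The full Hessian is therefore positive definite at $s=1$, and by homogeneity for all $s>0$.

Start with small $s_0>0$ and $w^0=0$, and suppose that all previous iterations were successful. We have $F\asymp s^N$ and $\|r(x)\|\asymp\|\nabla_u\varphi(x)\|\asymp s^{N-1}$. The monotonicity of $F(x^k)$ and Lemma 2(b) then give $\mu_k\asymp s^{(N-1)\delta}$.

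The trial point satisfies
$$(\Lambda_kM+\mu_kI)(u-u^+)=\nabla_u\varphi(x^+),\qquad\mu_k(w-w^+)=2\varepsilon'(s^+)^N(w^+-\cos\phi^+).\tag{19}$$
No multiplier is needed, because $w^+$ is a convex combination of $w$ and $\cos\phi^+$. From $\varphi(x^+)\le\varphi(x)$ and (19), we get $\|u-u^+\|\lesssim s^{(N-1)(1-\delta)}=o(s)$.

Since $f=0$, we have $\rho_k=1$. Convexity gives
$$\mathrm{pred}_k\ge\|d^k\|_{G_k}^2\gtrsim\sqrt{\mu_k}\,\|G_kd^k\|\,\|d^k\|\gtrsim r_k^{1+\delta/2}\|d^k\|.$$
As $\kappa>1+\delta$, the iteration is successful.

For small $s$, the vector $\nabla_u\varphi(x^+)$ has polar angle $\phi+\varepsilon h'(\phi)+O(\varepsilon^2)$. Multiplication by $(\Lambda_kM+\mu_kI)^{-1}$ adds $\varepsilon t\sin2\phi+O(\varepsilon^2)$ to this angle, where $t=\Lambda_k/(\Lambda_k+\mu_k)$. Since $\mu_k=o(s^2)$, we have $t\sin2\phi=\max\{\sin2\phi,0\}+o(1)$. The angle from $u$ to $u-u^+$ is thus
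$$\varepsilon\big(\tfrac12|\sin2\phi|+\tfrac14\cos4\phi\big)+O(\varepsilon^2).$$
The expression in parentheses lies in $[\frac14,\frac38]$. It follows that
$$\phi-\phi^+\asymp\log(s/s^+)\asymp\|u-u^+\|/s.$$
Since $\|u-u^+\|\gtrsim s^{N-1}$, we obtain $s_k\to0$. Hence $\phi_k\to-\infty$, with increments tending to zero.

The iterates therefore cross each of the sectors $\phi\in[\frac\pi6,\frac\pi3]$ and $\phi\in\pi+[\frac\pi6,\frac\pi3]$ infinitely often. During a crossing, $s$ changes by a bounded factor and $\Lambda_k\asymp s^2$. The angle changes by $O(s^{N-4})$ per step, so the crossing takes at least $cs^{4-N}$ steps.

By (19), each of these steps moves $w$ towards $\cos\phi^+$ by a fraction at least $cs^N/\mu_k$ of the distance. The sum of these fractions is at least $cs^{4-(N-1)\delta}$, which tends to infinity. Since $\cos\phi\ge\frac12$ on the first sector and $\cos\phi\le-\frac12$ on the second, we conclude that
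$$\limsup_kw^k\ge\tfrac12,\qquad\liminf_kw^k\le-\tfrac12.\qquad∎$$

## 6 Final Remarks

On the class of problems satisfying Assumption 1 and (S), all bounded runs of Algorithm 1 converge if and only if $\delta\le2/3$. Without (S), the same threshold governs the convergence of $Ax^k$. In particular, the choice $\delta=1/2$ combines this guarantee with the widest range $q>1/2$ in the superlinear convergence theorem of [18].

The counterexamples are highly degenerate, and those in Theorems 11 and 12 use negative curvature of $\psi$ outside the range of $A$. They do not decide whether exponents above $2/3$ are safe when $\psi$ is convex, or when $\varphi=0$ and $A=I$. We also leave open whether group norms can replace polyhedral regularizers in (S). For the group-penalized Student's $t$-regression in [18], our results give convergence of $Ax^k$ only.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).

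[2] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013).

[3] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[4] J. Bochnak, S. Łojasiewicz. A converse of the Kuiper–Kuo theorem. In *Lecture Notes in Math.* 192, Springer, 1971.

[5] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17 (2007).

[6] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195 (2022).

[7] S. Bonettini, M. Prato, S. Rebegoldi. Convergence of inexact forward–backward algorithms using the forward–backward envelope. *SIAM J. Optim.* 30 (2020).

[8] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).

[9] C.-p. Lee, S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.

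[10] R. Liu, S. Pan, Y. Qian. An inexact $q$-order regularized proximal Newton method for nonconvex composite optimization. arXiv:2311.06871.

[11] R. Liu, S. Pan, Y. Wu, X. Yang. An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization. arXiv:2209.09119.

[12] O. L. Mangasarian, T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.* 25 (1987).

[13] B. S. Mordukhovich, X. Yuan, S. Zeng, J. Zhang. A globally convergent proximal Newton-type method in nonsmooth convex optimization. *Math. Program.* 198 (2023).

[14] P. Patrinos, A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE Conference on Decision and Control*, 2013.

[15] E. Pauwels. The value function approach to convergence analysis in composite optimization. arXiv:1604.01654.

[16] V. T. Phat, T. Tran. New globalized Newton-type methods for nonconvex optimization problems. arXiv:2607.23433.

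[17] S. vom Dahl, A. De Marchi, C. Kanzow. Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization. arXiv:2605.11627.

[18] S. vom Dahl, C. Kanzow. An inexact regularized proximal Newton method without line search. arXiv:2404.02635.

[19] Y. Wu, S. Pan, X. Yang. A regularized Newton method for $\ell_q$-norm composite optimization problems. arXiv:2203.02957.
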